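\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,bm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\proofof}[1]{\medskip\noindent{\large\textbf{Proof of #1}}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{\Large\textbf{Worst-Case Complexity of Iterated Simultaneous Neighborhood Selection}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simultaneous neighborhood selection estimates the graphs of $K$ subpopulations on $p$ vertices by a sequence of weighted lasso problems, obtained by linearizing a square root penalty. Its existing analysis concerns a single step of this sequence. We ask whether the fully iterated estimator is also tractable, and show that in the worst case it is not. With one population, an estimated neighborhood takes at most $p$ values. For every fixed $K\geq2$ we construct data and tuning parameters for which the exact iteration, started from separate lasso estimates, visits at least $2^{p-5}$ graphs, although all sample correlation matrices are arbitrarily close to the identity. For data of this kind it is PSPACE-hard to decide whether a given edge is eventually selected, even if its coefficient is either always zero or eventually at least of order $p^{-1/2}$. The difficulty begins at a sharp threshold. If all nonzero groups of coefficients stay a fixed factor above an explicit critical size, polynomially many steps approximate the limit. In our examples they stay above any prescribed fraction of that size. The examples are finely tuned and have more observations than variables.
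\end{abstract}

\section{Introduction}
Graphical models describe the conditional dependence among many variables. When the observations come from related subpopulations, a nonconvex penalty is often used to let their graphs share edges, and the estimate is computed by repeatedly replacing this penalty with its tangent. In this paper we study how long that process can last, and how hard its outcome is to predict, for the Simultaneous Neighborhood Selection (SNS) method of \citet{moysidis}.

Let $\mathcal{V}=\{1,\ldots,p\}$ index the components of a Gaussian vector. Vertices $l$ and $j$ are adjacent when variable $l$ has a nonzero coefficient in the regression of variable $j$ on all the others. \citet{meinshausen} estimated the graph by fitting these $p$ regressions with the lasso. For several subpopulations, \citet{guo} coupled the likelihoods by a hierarchical penalty, which is equivalent to the group bridge penalty of \citet{huang} with exponent $1/2$. \citet{moysidis} attached this penalty to the nodewise regressions and minimized the result by the Local Linear Approximation (LLA) algorithm of \citet{zou}. They showed that one iteration of their inner solver costs $\mathcal{O}(np^{2})$ for $n$ observations, and they gave a consistency theorem for the first LLA step. They did not bound the number of LLA steps.

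The known results on this number are mostly positive. \citet{zhang} proved that the statistical error bound of a multi-stage convex relaxation improves geometrically. For folded concave penalties, \citet{fan} showed that LLA converges in two steps when the signals are strong and the initial estimate is accurate. \citet{ochs} established convergence for a large class of reweighted algorithms. On the negative side, \citet{chen} proved that the global minimization of a bridge criterion is strongly NP-hard, but LLA does not seek a global minimizer. \citet{mairal} constructed lasso paths with exponentially many segments, using an ill-conditioned design and a varying tuning parameter. Predicting the output of a particular algorithm is known to be PSPACE-hard for local search \citep{papadimitriou}, the simplex method \citep{fearnley2015} and the $k$-means method \citep{roughgarden}. We know of no such result for LLA, and of no example in which it visits exponentially many supports.

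We prove three results for a fixed number $K\geq2$ of subpopulations, with each weighted lasso solved exactly. First, at suitable fixed tuning parameters and with correlation matrices arbitrarily close to the identity, one estimated neighborhood can take $2^{p-5}$ values. This is within a factor of 16 of the number of all neighborhoods, while for $K=1$ the maximum is at most $p$. Second, under the same conditioning, predicting the eventual graph is PSPACE-hard. Thus, unless $\mathrm{P}=\mathrm{PSPACE}$, no faster implementation makes the fully iterated estimator computable in polynomial time. Third, we find the exact constant in a minimum signal condition on the iterates that separates these phenomena from geometric convergence.

Our construction borrows several ideas. Geometrically decreasing weights were used to embed a feedforward circuit in a symmetric objective by \citet{xie} and by \citet{fearnley2024}. \citet{sima} used a clock to make a symmetric Hopfield network perform long computations, which is the closest precedent to our reduction. Exponentially many oscillations are obtained by repeated folding, as in \citet{telgarsky}. What is new is the mechanism by which SNS supplies the components of such a circuit: the other subpopulations turn each coefficient of the first subpopulation into a rectifier, a memory or an amplifier.

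In section 2 we describe the iterated estimator. In section 3 we give the convergence result, the simulation of circuits and the two lower bounds. In section 4 we show that the exponential example persists under Gaussian sampling. All proofs are in the Appendix.

\section{Methodology}
\subsection{Simultaneous Neighborhood Selection}
For $k=1,\ldots,K$, let $\mathds{X}^{(k)}$ be the $n\times p$ data matrix of subpopulation $k$. Its columns are centered and scaled, so that $\mathbf{R}^{(k)}=n^{-1}\mathds{X}^{(k)\intercal}\mathds{X}^{(k)}$ is a correlation matrix. Let $\xi$ be the smallest eigenvalue among these $K$ matrices. We assume throughout that $\xi>0$.

Let $\mathbf{\Theta}^{(k)}=(\theta_{lj}^{(k)})$ be a $p\times p$ matrix with zero diagonal, whose column $\bm{\theta}_{j}^{(k)}$ contains the coefficients in the regression of variable $j$. The SNS objective function is
\begin{align}\label{obj}
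Q(\mathbf{\Theta})=\frac{1}{2n}\sum_{k=1}^{K}\|\mathds{X}^{(k)}(\mathbf{I}-\mathbf{\Theta}^{(k)})\|_{F}^{2}+\lambda\sum_{l\ne j}\left(\sum_{k=1}^{K}|\theta_{lj}^{(k)}|\right)^{1/2},
\end{align}
where $\lambda>0$. An estimate of $\mathbf{\Theta}^{(k)}$ yields an edge set by one of two rules. The AND rule joins $l$ and $j$ when both $\hat\theta_{lj}^{(k)}$ and $\hat\theta_{jl}^{(k)}$ are nonzero. The OR rule joins them when at least one is nonzero.

\subsection{The Iterated Estimator}
Step $t=0,1,\ldots$ of the algorithm computes, for each $k$,
\begin{align}\label{lla}
\hat{\mathbf{\Theta}}_{(t)}^{(k)}=\argmin_{\diag(\mathbf{\Theta})=\mathbf{0}}\left(\frac{1}{2n}\|\mathds{X}^{(k)}(\mathbf{I}-\mathbf{\Theta})\|_{F}^{2}+\sum_{l\ne j}w_{(t),lj}|\theta_{lj}|\right).
\end{align}
As in the application of \citet{moysidis}, step 0 is separate neighborhood selection, with $w_{(0),lj}=\lambda_{0}>0$. The later penalty levels come from the tangent of the square root:
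\begin{align*}
w_{(t+1),lj}=\frac{\lambda}{2}S_{(t),lj}^{-1/2},\qquad S_{(t),lj}=\sum_{k=1}^{K}|\hat\theta_{(t),lj}^{(k)}|.
\end{align*}
If $S_{(t),lj}=0$, the level is infinite and forces the coefficient to zero. Since $\xi>0$, each minimizer in \eqref{lla} is unique. We denote the resulting edge sets by $\hat{\mathcal{E}}_{(t)}^{(k)}$, and we call the data together with $(\lambda_{0},\lambda)$ an \emph{instance}. The next proposition records two standard properties.

\medskip
\begin{proposition}\label{prop:basic}
For every instance the following statements hold.
\begin{enumerate}
\item For each $j$, the sets $\{l:S_{(t),lj}>0\}$ are nonincreasing in $t$. In particular, if $K=1$, the support of each column takes at most $p$ values.
\item $\sum_{t\geq0}\sum_{k=1}^{K}\|\hat{\mathbf{\Theta}}_{(t+1)}^{(k)}-\hat{\mathbf{\Theta}}_{(t)}^{(k)}\|_{F}^{2}\leq 2Q(\hat{\mathbf{\Theta}}_{(0)})/\xi$.
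\end{enumerate}
\end{proposition}

When $K\geq2$, only the union of the supports is monotone. An edge can leave one graph and return later, provided that another subpopulation keeps its penalty level finite.

\section{Computation}
\subsection{Geometric convergence}
Define the critical size $S_{*}$ and the \emph{signal ratio} $\varrho$ of an instance by
\begin{align*}
S_{*}=\left(\frac{K\lambda}{4\xi}\right)^{2/3},\qquad \varrho=\inf\left\{\left(S_{(t),lj}/S_{*}\right)^{3/2}:t\geq0,\ l\ne j,\ S_{(t),lj}>0\right\}.
\end{align*}
A lower bound on $\varrho$ is a minimum signal condition on the whole sequence of iterates. The following theorem rests on a routine contraction argument. Its role is to identify the constant that we will show to be sharp.

\medskip
\begin{theorem}\label{thm:fast}
Suppose $\varrho\geq1+\varepsilon$ for some $\varepsilon\in(0,1)$, and let
\begin{align*}
t_{1}=(p-1)\left\{1+\frac{\log\max(1,\,2K\xi^{-1/2}S_{*}^{-1})}{\log(1+\varepsilon)}\right\}.
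\end{align*}
Then the iterates converge to a limit $\hat{\mathbf{\Theta}}_{(\infty)}$, and for all $j$ and $t\geq t_{1}$,
\begin{align*}
\sum_{k=1}^{K}\|\hat{\bm{\theta}}_{(t),j}^{(k)}-\hat{\bm{\theta}}_{(\infty),j}^{(k)}\|_{2}\leq\frac{4K}{\varepsilon\xi^{1/2}}(1+\varepsilon)^{-(t-t_{1})}.
\end{align*}
\end{theorem}

We call an instance \emph{$\varepsilon$-regular} if all eigenvalues of $\mathbf{R}^{(1)},\ldots,\mathbf{R}^{(K)}$ lie in $[1-\varepsilon,1+\varepsilon]$ and $\varrho\geq1-\varepsilon$. For small $\varepsilon$, such an instance has a nearly orthogonal design and nearly satisfies the condition of Theorem \ref{thm:fast}.

\subsection{Simulation of circuits}
Write $z_{+}=\max(z,0)$. A \emph{circuit} with $N\geq3$ units is specified by integers $c_{i}$ for $1\leq i\leq N+1$, integers $W_{ij}$ for $1\leq j<i\leq N+1$, and a label, gate or integrator, for each unit $i\leq N$. For times $s\in[0,9]$, its inputs $I_{i}$ and signals $x_{i}$ are defined recursively by
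\begin{align*}
I_{i}(s)=c_{i}+\sum_{j<i}W_{ij}x_{j}(s),\qquad
x_{i}(s)=\begin{cases}
I_{i}(s)_{+},&\text{for a gate},\\
\max_{0\leq s'\leq s}\int_{s'}^{s}I_{i},&\text{for an integrator}.
\end{cases}
\end{align*}
An integrator accumulates its input but never falls below zero. In particular, if $I_{i}$ does not change sign on $[s',s]$, then
\begin{align}\label{integrate}
x_{i}(s)=\left(x_{i}(s')+\int_{s'}^{s}I_{i}\right)_{+}.
\end{align}
We call $I_{N+1}$ the \emph{output}. Three units are the same in every circuit. Unit 1 is an integrator with input 1, so that $x_{1}(s)=s$. Unit 2 is a gate with input 1, so that $x_{2}(s)=1$. Unit $N$ is a gate with $c_{N}=-8$, $W_{N1}=1$ and no other nonzero coefficient.

Let $L\geq\max(16,N)$ be a power of two such that $|c_{i}|+\sum_{j<i}|W_{ij}|\leq L$ for all $i\leq N+1$. The next proposition shows that the regression of vertex $p$ in subpopulation 1 can run the circuit, advancing the time by $h$ at each LLA step.

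\medskip
\begin{proposition}\label{prop:sim}
Fix $K\geq2$ and $\varepsilon\in(0,1)$. There exist a constant $c>0$ and a positive integer $C_{1}$ with the following property. From any circuit one can compute, in time polynomial in $N$ and $\log L$, a rational $\varepsilon$-regular instance with $p=N+2$ such that, for $h=L^{-C_{1}N}$:
\begin{enumerate}
\item If unit $i$ is a gate, $1\leq th\leq9$ and $|I_{i}(th)|\geq1$, then $\hat\theta_{(t),ip}^{(1)}\ne0$ if and only if $I_{i}(th)>0$.
\item If $I_{N+1}\leq-1$ on $[0,9]$, then $\hat\theta_{(t),p-1,p}^{(1)}=0$ for all $t\geq0$.
\item If $I_{N+1}\geq1$ on $[6,7]$, then $\hat\theta_{(t),p-1,p}^{(1)}\geq cp^{-1/2}$ for all $t\geq7/h$.
\item Let $i\leq N+1$. If $c_{i}<0$, then $\hat\theta_{(t),pi}^{(1)}=0$ for all $t\geq0$. If $c_{i}>0$, then $\hat\theta_{(t),pi}^{(1)}\ne0$ for all $t\geq1/h$.
\end{enumerate}
\end{proposition}

The idea is to place each coefficient of subpopulation 1 at the kink of the lasso. An increase in this coefficient lowers the shared penalty level, which raises all $K$ coefficients at the next step. The gain of this feedback is approximately $(S_{*}/S_{(t),ip})^{3/2}$, and the other subpopulations let us choose it separately for each vertex. A gain below 1 produces a gate, and a gain very close to 1 produces an integrator. A gain above 1 amplifies the output.

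\subsection{Computational complexity}
Our first lower bound concerns the number of graphs that the algorithm visits.

\medskip
\begin{theorem}\label{thm:exp}
Fix $K\geq2$, $\varepsilon\in(0,1)$ and either the AND rule or the OR rule. For every $p\geq6$ there exist a rational $\varepsilon$-regular instance, computable in time polynomial in $p$, and a set $\mathcal{A}$ of $p-5$ vertices, such that every subset of $\mathcal{A}$ equals
\begin{align*}
\left\{i\in\mathcal{A}:(i,p)\in\hat{\mathcal{E}}_{(t)}^{(1)}\right\}
\end{align*}
for some $t$. In particular, the algorithm visits at least $2^{p-5}$ different graphs.
\end{theorem}

By part 2 of Proposition \ref{prop:basic}, most changes in any such example must involve exponentially small coefficients. One might therefore hope to ignore them, or to skip them by extrapolation. The next theorem shows that they can determine a coefficient of order $p^{-1/2}$, and that predicting it is hard for every algorithm.

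\medskip
\begin{theorem}\label{thm:hard}
Fix $K\geq2$, $\varepsilon\in(0,1)$ and either the AND rule or the OR rule. There exists $c>0$ such that it is PSPACE-hard, under polynomial-time many-one reductions, to distinguish between the following two kinds of rational $\varepsilon$-regular instances.
\begin{enumerate}
\item For every $t$, we have $(p-1,p)\notin\hat{\mathcal{E}}_{(t)}^{(1)}$ and $\hat\theta_{(t),p-1,p}^{(1)}=0$.
\item For all large $t$, we have $(p-1,p)\in\hat{\mathcal{E}}_{(t)}^{(1)}$ and $\hat\theta_{(t),p-1,p}^{(1)}\geq cp^{-1/2}$.
\end{enumerate}
\end{theorem}

Consequently, it is PSPACE-hard to approximate any limit point of the iterates with entrywise error $cp^{-1/2}/3$. If $\varrho\geq1+\varepsilon$ instead, Theorem \ref{thm:fast} shows that polynomially many LLA steps distinguish the two cases. The threshold $\varrho=1$ is therefore sharp for every $K\geq2$. Theorem \ref{thm:hard} concerns the estimate that LLA approaches from its usual starting point. It makes no claim about the difficulty of finding some other local minimizer of \eqref{obj}.

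\section{Asymptotics}
The example of Theorem \ref{thm:exp} does not depend on exact ties in the data. It persists on an open set of correlation matrices, and hence under sampling.

\medskip
\begin{theorem}\label{thm:gauss}
Fix $K\geq2$, $\varepsilon\in(0,1)$, $p\geq6$ and either rule. There exist $\lambda_{0},\lambda>0$ and covariance matrices $\mathbf{\Sigma}^{(1)},\ldots,\mathbf{\Sigma}^{(K)}$ with eigenvalues in $[1-\varepsilon,1+\varepsilon]$ such that the following holds. If $\mathds{X}^{(k)}$ is obtained by centering and scaling $n$ independent observations from $\mathcal{N}_{p}(\mathbf{0},\mathbf{\Sigma}^{(k)})$, then
\begin{align*}
P\left(\text{the sequence }\hat{\mathcal{E}}_{(t)}^{(1)}\text{ takes at least }2^{p-5}\text{ values}\right)\rightarrow1\quad\text{as}\quad n\rightarrow\infty.
\end{align*}
\end{theorem}

The tuning parameters are fixed in this theorem, and we do not claim that a sample size polynomial in $p$ suffices. Our lower bounds rule out general guarantees for the iterated estimator. They do not describe its behavior on typical data.

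\section{Appendix}
\proofof{Proposition \ref{prop:basic}}
\begin{proof}
Part 1 holds because $S_{(t),lj}=0$ forces $S_{(t+1),lj}=0$. For part 2, restrict $Q$ to the subspace on which the groups with $S_{(t),lj}=0$ vanish, and replace each remaining square root by its tangent at $S_{(t),lj}$. The resulting function is $\xi$-strongly convex, lies above $Q$, agrees with $Q$ at $\hat{\mathbf{\Theta}}_{(t)}$, and is minimized at $\hat{\mathbf{\Theta}}_{(t+1)}$. Hence
\begin{align*}
Q(\hat{\mathbf{\Theta}}_{(t)})-Q(\hat{\mathbf{\Theta}}_{(t+1)})\geq\frac{\xi}{2}\sum_{k=1}^{K}\|\hat{\mathbf{\Theta}}_{(t+1)}^{(k)}-\hat{\mathbf{\Theta}}_{(t)}^{(k)}\|_{F}^{2}.
\end{align*}
Summing over $t$ and using $Q\geq0$ gives the claim.
\end{proof}

\proofof{Theorem \ref{thm:fast}}
\begin{proof}
Fix $j$. Let $\bm{\theta},\bm{\theta}'$ solve the regression of vertex $j$ in one subpopulation, for penalty vectors $\mathbf{w},\mathbf{w}'$ with the same infinite entries, which we delete. Adding the two strong convexity inequalities gives
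\begin{align*}
\xi\|\bm{\theta}-\bm{\theta}'\|_{2}^{2}\leq\sum_{l}(w_{l}-w_{l}')(|\theta_{l}'|-|\theta_{l}|),
\end{align*}
so that $\|\bm{\theta}-\bm{\theta}'\|_{2}\leq\|\mathbf{w}-\mathbf{w}'\|_{2}/\xi$. Comparison with the zero vector gives $\xi(1+\|\bm{\theta}\|_{2}^{2})\leq1$. Therefore
\begin{align*}
\Delta_{t}=\sum_{k=1}^{K}\|\hat{\bm{\theta}}_{(t+1),j}^{(k)}-\hat{\bm{\theta}}_{(t),j}^{(k)}\|_{2}\leq B,\quad\text{where}\quad B=2K\xi^{-1/2}.
\end{align*}
Call $t$ a drop if $S_{(t),lj}>0=S_{(t+1),lj}$ for some $l$. There are at most $p-1$ drops, and $\Delta_{t}\geq S_{*}$ at each of them.

Where $(S/S_{*})^{3/2}\geq1+\varepsilon$, the derivative of $\lambda S^{-1/2}/2$ is at most $\xi/\{K(1+\varepsilon)\}$ in absolute value. Moreover, the vector $(S_{(t),lj})_{l}$ moves by at most $\Delta_{t}$ between steps $t$ and $t+1$. Thus $\Delta_{t+1}\leq\Delta_{t}/(1+\varepsilon)$ whenever $t$ is not a drop. If $t$ is a drop and $t'$ is the preceding drop, or $t'=-1$ when there is none, it follows that $S_{*}\leq B(1+\varepsilon)^{-(t-t'-1)}$. Hence all drops occur at times at most $t_{1}-1$, and $\Delta_{t}\leq B(1+\varepsilon)^{-(t-t_{1})}$ for $t\geq t_{1}$. Summing this geometric series completes the proof.
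\end{proof}

\bigskip
To prove Proposition \ref{prop:sim}, we first study the recursion followed by a single penalty level. Let $\omega=1/K$ and $\alpha=1-\omega/2$, and fix a rational number $\eta$ with $0<\eta\leq\min(\varepsilon/15,\omega/100)$. Constants denoted by $C$ depend only on $K$ and $\eta$. For $q\in[1-\eta,1+\eta]$, define
\begin{align*}
\psi(y)=\frac{2}{q}-\frac{2}{(q^{2}+y)^{1/2}},\qquad\kappa=\psi'(0)=q^{-3}.
\end{align*}
For $y\geq-7\eta$ we have $q^{2}+y\geq1-9\eta$. In this range $0<\psi'\leq1+15\eta$ and $-2\leq\psi''<0$, so that
\begin{align}\label{taylor}
\kappa y-y^{2}\leq\psi(y)\leq\kappa y.
\end{align}
A \emph{cell} with parameter $q$ and forces $f_{0},f_{1},\ldots$ is the recursion
\begin{align}\label{cell}
u_{t}=(v_{t}+f_{t})_{+},\qquad y_{t}=(1-\omega)v_{t}+\omega u_{t},\qquad v_{t+1}=\psi(y_{t}),
\end{align}
started at $v_{0}=2/q-2/(1-2\eta)$. Note that $-7\eta\leq v_{0}\leq-2\eta$, that $v_{t}<3$, and that $y_{t}\geq v_{t}+\omega f_{t}$. When $\kappa<1$, we write $\beta=\kappa\omega/(1-\kappa)$.

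\bigskip
\begin{lemma}\label{lem:cell}
Every cell has the following properties.
\begin{enumerate}
\item For all $t$, we have $\min(v_{t},y_{t})\geq-7\eta\alpha^{t}$.
\item If $v_{t'}\leq0$ and $f_{t}\leq0$ for $t'\leq t\leq T$, then $v_{t}\leq0$ and $u_{t}=0$ for $t'\leq t\leq T$.
\item If $\kappa<1$, $F\geq0$ and $f_{t}\leq F$ for $t\leq T$, then $\max(u_{t},y_{t})\leq(1+\beta)F\leq F/(1-\kappa)$ for $t\leq T$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each part follows by induction on $t$.

1. If $v_{t}\geq-7\eta\alpha^{t}$, then $y_{t}\geq-7\eta(1-\omega)\alpha^{t}$, because $u_{t}\geq0$. Since $(1+15\eta)(1-\omega)\leq\alpha$, we get $v_{t+1}\geq-7\eta\alpha^{t+1}$.

2. If $v_{t}\leq0$ and $f_{t}\leq0$, then $u_{t}=0$ and $y_{t}\leq0$, so that $v_{t+1}\leq0$.

3. If $v_{t}\leq\beta F$, then $u_{t}\leq(1+\beta)F$ and $y_{t}\leq(\beta+\omega)F$. By \eqref{taylor}, $v_{t+1}\leq\kappa(\beta+\omega)F=\beta F$.
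\end{proof}

The next two lemmas show that a cell acts as a gate when $q=1+\eta$, and as an integrator when $q$ is slightly larger than 1.

\bigskip
\begin{lemma}\label{lem:gate}
Let $q=1+\eta$ and $E,F\in[0,1]$. Suppose $|f_{t}|\leq F$ for $t\leq T$. Suppose also that a sequence $\phi_{t}$ satisfies $|f_{t}-\phi_{t}|\leq E$ for $t'\leq t\leq T$ and $|\phi_{t+1}-\phi_{t}|\leq E$ for $t'\leq t<T$. Then, for $t'\leq t\leq T$,
\begin{align*}
|v_{t}+f_{t}-\phi_{t}-\beta(\phi_{t})_{+}|\leq C(E+F^{2}+\kappa^{t-t'}).
\end{align*}
\end{lemma}
\begin{proof}
The function $G(v,f)=\kappa\{(1-\omega)v+\omega(v+f)_{+}\}$ is $\kappa$-Lipschitz in $v$ and 1-Lipschitz in $f$, and $G(\beta\phi_{+},\phi)=\beta\phi_{+}$ for every $\phi$. By \eqref{taylor} and Lemma \ref{lem:cell},
\begin{align*}
|v_{t+1}-G(v_{t},f_{t})|\leq y_{t}^{2}\leq\alpha^{t}+CF^{2}.
\end{align*}
Thus $d_{t}=|v_{t}-\beta(\phi_{t})_{+}|$ satisfies $d_{t'}\leq C$ and
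\begin{align*}
d_{t+1}\leq\kappa d_{t}+(1+\beta)E+CF^{2}+\alpha^{t}.
\end{align*}
Since $\alpha<1-3\eta\leq\kappa<1$, iteration gives $d_{t}\leq C(E+F^{2}+\kappa^{t-t'})$. Adding $|f_{t}-\phi_{t}|\leq E$ proves the lemma.
\end{proof}

\bigskip
\begin{lemma}\label{lem:int}
Let $q=1+\mu$ with $0<\mu\leq\eta$. Suppose $|f_{t}|\leq F\leq\eta$ for $t\leq T$, and
\begin{align*}
\alpha^{t_{0}}\leq F,\qquad T(T+2)\{3\mu+(T+2)F\}\leq1
\end{align*}
for some integer $t_{0}\geq0$. Then $\bar u_{t}=\max_{0\leq t'\leq t}\omega\sum_{\ell=t'}^{t-1}f_{\ell}$ satisfies $|u_{t}-\bar u_{t}|\leq(t_{0}+3)F$ for $t\leq T$.
\end{lemma}
\begin{proof}
We have $\bar u_{t+1}=(\bar u_{t}+\omega f_{t})_{+}$ and $0\leq\bar u_{t}\leq tF$. If $v_{t}\leq\bar u_{t}+F$, then $u_{t}\leq\bar u_{t}+F+f_{t}$ and $y_{t}\leq\bar u_{t+1}+F$. By \eqref{taylor}, $v_{t+1}\leq\bar u_{t+1}+F$. Hence $v_{t}\leq\bar u_{t}+F$ and $u_{t}\leq\bar u_{t}+2F$ for all $t\leq T$.

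The lower bound is immediate for $t\leq t_{0}$. For $t_{0}\leq t\leq T$, Lemma \ref{lem:cell} gives $v_{t}\geq-F$, so that $-2F\leq v_{t}+\omega f_{t}\leq(T+2)F$. Since $1-3\mu\leq\kappa\leq1$, \eqref{taylor} yields
\begin{align*}
v_{t+1}\geq\psi(v_{t}+\omega f_{t})\geq v_{t}+\omega f_{t}-F/T.
\end{align*}
Therefore $v_{t}\geq\omega\sum_{\ell=t'}^{t-1}f_{\ell}-2F$ whenever $t_{0}\leq t'\leq t\leq T$. Restricting the maximum in $\bar u_{t}$ to $t'\geq t_{0}$ lowers it by at most $t_{0}F$. Thus $u_{t}\geq v_{t}-F\geq\bar u_{t}-(t_{0}+3)F$.
\end{proof}

\proofof{Proposition \ref{prop:sim}}
\begin{proof}
\emph{Step 1: the instance.} Let $A=C_{0}L^{2}$, where $C_{0}\geq5$ is a constant fixed in Step 4. With $h=L^{-C_{1}N}$, put
\begin{align*}
T=9/h,\qquad\delta=h^{4N},\qquad M=h^{-3N-2}.
\end{align*}
Let $t_{0}$ be the least integer with $(1+\eta)^{-3t_{0}}\leq\delta^{N+1}$. Then also $\alpha^{t_{0}}\leq\delta^{N+1}$. Define the amplitudes
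\begin{align*}
a_{i}=\delta^{i}\quad(i\leq N),\qquad a_{N+1}=2^{-Nt_{0}}\delta^{2N+3}.
\end{align*}
Since $N\leq\log(1/h)$, both $Nt_{0}$ and $\log(1/a_{N+1})$ are at most $C\log^{4}(1/h)$. We can therefore choose $C_{1}$, independently of the circuit, so large that
\begin{align}\label{small}
\max\left\{A^{N+1},\ Nt_{0},\ \log(1/a_{N+1})\right\}\leq h^{-1/4},
\end{align}
and that $h$ is smaller than each of the finitely many positive constants required below.

To each $i\leq N+1$ we assign a cell parameter $q_{i}$ and a scale $g_{i}\in[h,1]$:
\begin{align*}
(q_{i},g_{i})=\begin{cases}
(1+\eta,\ g),&\text{if $i$ is a gate},\\
(1+h^{3},\ Kh),&\text{if $i$ is an integrator},\\
(1-\eta,\ 1),&\text{if }i=N+1.
\end{cases}
\end{align*}
Here $g=1/(1+\beta)$, with $\beta$ computed for $q=1+\eta$. Let $\tilde W_{ij}=W_{ij}$, except that $\tilde W_{N+1,N}=W_{N+1,N}-M$. Let $\mathbf{J}$ be the symmetric matrix of order $N+1$ with zero diagonal and
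\begin{align*}
J_{ij}=g_{i}\tilde W_{ij}a_{i}/a_{j},\qquad j<i.
\end{align*}
Its entries are at most $L\delta$ in absolute value, so its absolute row sums are at most $h$. Likewise, $|a_{i}g_{i}c_{i}|\leq h$.

Let $\nu$ be the least positive integer for which $\gamma=1/(K\nu^{2})$ is at most $\eta/(10p^{1/2})$. Then $\gamma\geq\eta/(40p^{1/2})\geq2h$. The tuning parameters are
\begin{align*}
\lambda_{0}=\frac{2\gamma}{1-2\eta},\qquad\lambda=\frac{4}{K\nu^{3}}.
\end{align*}
On the vertices $1,\ldots,N+1$, let $\mathbf{R}^{(1)}$ equal $\mathbf{I}-\mathbf{J}$, and let $\mathbf{R}^{(k)}$ equal $\mathbf{I}$ for $k\geq2$. Complete these symmetric matrices by $R_{pp}^{(k)}=1$ and
\begin{align*}
R_{ip}^{(1)}=\gamma\left(\frac{2}{q_{i}}+a_{i}g_{i}c_{i}\right),\qquad R_{ip}^{(k)}=\gamma\left(\frac{2}{q_{i}}+\frac{q_{i}^{2}}{1-\omega}\right)\quad(k\geq2).
\end{align*}
These correlations lie in $(0,5\gamma)$. Hence $\mathbf{R}^{(k)}-\mathbf{I}$ has operator norm at most $5\gamma p^{1/2}+h\leq\eta$.

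All these numbers are rational and can be computed in polynomial time. To obtain data matrices, compute a rational $LDL^{\intercal}$ factorization of $\mathbf{R}^{(k)}$. A positive rational $a/b=ab/b^{2}$ is a sum of polynomially many rational squares, as the binary expansion of $ab$ shows. This gives $\mathbf{R}^{(k)}=\mathbf{B}^{(k)\intercal}\mathbf{B}^{(k)}$ with $\mathbf{B}^{(k)}$ rational and of polynomial size. Add zero rows so that all $\mathbf{B}^{(k)}$ have $d^{2}$ rows for one integer $d$. Stacking $d\mathbf{B}^{(k)}$ on $-d\mathbf{B}^{(k)}$ gives a centered and scaled data matrix with $n=2d^{2}$ rows and correlation matrix $\mathbf{R}^{(k)}$.

\medskip
\emph{Step 2: reduction to cells.} Consider the regression of vertex $p$, and define
\begin{align*}
v_{i,t}=\frac{2}{q_{i}}-\frac{w_{(t),ip}}{\gamma},\qquad u_{i,t}=\frac{\hat\theta_{(t),ip}^{(1)}}{\gamma},\qquad f_{i,t}=a_{i}g_{i}c_{i}+\sum_{j}J_{ij}u_{j,t}.
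\end{align*}
We show by induction on $t$ that these quantities satisfy \eqref{cell} with $q=q_{i}$. The choice of $\lambda_{0}$ gives the required initial value.

The KKT conditions in subpopulation 1 say that $u_{i,t}$ is obtained by soft thresholding $2/q_{i}+f_{i,t}$ at the positive level $2/q_{i}-v_{i,t}$. Thus $\max_{i}|u_{i,t}|\leq2/(1-\eta)+h+h\max_{i}|u_{i,t}|$, which gives
\begin{align}\label{crude}
|u_{i,t}|\leq3,\qquad|f_{i,t}|\leq4h.
\end{align}
In particular $2/q_{i}+f_{i,t}>0$, and so $u_{i,t}=(v_{i,t}+f_{i,t})_{+}$. In the other subpopulations the predictors are orthogonal. Since $v_{i,t}\geq-7\eta$ by Lemma \ref{lem:cell}, their coefficients equal $\gamma\{q_{i}^{2}/(1-\omega)+v_{i,t}\}>0$. With $y_{i,t}$ as in \eqref{cell}, we obtain
\begin{align}\label{strength}
S_{(t),ip}=K\gamma(q_{i}^{2}+y_{i,t}),\qquad w_{(t+1),ip}=2\gamma(q_{i}^{2}+y_{i,t})^{-1/2}.
\end{align}
The second identity is $v_{i,t+1}=\psi(y_{i,t})$, which completes the induction.

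Next consider the regression of a vertex $i\leq N+1$. At step 0, give vertex $p$ the coefficient $(R_{ip}^{(k)}-\lambda_{0})_{+}$ and all other vertices the coefficient 0. The derivative of the loss in any of those other coordinates is at most $h+25\gamma^{2}<\lambda_{0}$ in absolute value. So this vector is the solution, and only vertex $p$ has a finite penalty level afterwards. The preceding calculation now shows that $\hat\theta_{(t),pi}^{(1)}/\gamma$ is the variable $u_{t}$ of a cell with parameter $q_{i}$ and constant force $a_{i}g_{i}c_{i}$. By \eqref{small},
\begin{align}\label{decay}
\alpha^{1/h}\leq\omega a_{N+1}/4<a_{i}g_{i}.
\end{align}
Statement 4 therefore follows from parts 1 and 2 of Lemma \ref{lem:cell}.

In all $p$ regressions, every nonzero $S_{(t),lj}$ has the form \eqref{strength}. Since $S_{*}=K\gamma\xi^{-2/3}$, we have
\begin{align*}
\varrho\geq(1-\eta)(1-9\eta)^{3/2}\geq1-15\eta\geq1-\varepsilon.
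\end{align*}
The instance is thus $\varepsilon$-regular. From now on we consider only the regression of vertex $p$.

\medskip
\emph{Step 3: the influence of later units.} Let $x_{i,t}=u_{i,t}/a_{i}$ and $I_{i,t}=c_{i}+\sum_{j<i}W_{ij}x_{j,t}$. The definition of $\mathbf{J}$ gives
\begin{align*}
f_{N+1,t}&=a_{N+1}(I_{N+1,t}-Mx_{N,t}),\\
f_{i,t}&=a_{i}g_{i}(I_{i,t}+e_{i,t}),\qquad e_{i,t}=\sum_{j>i}\frac{g_{j}\tilde W_{ji}a_{j}u_{j,t}}{g_{i}a_{i}^{2}}\qquad(i\leq N).
\end{align*}
Let $\bar x$ and $\bar e$ be the suprema of $x_{i,t}$ and $|e_{i,t}|$ over $i\leq N$ and $t\geq0$. Both are finite by \eqref{crude}. Every cell $i\leq N$ has $1-\kappa\geq h^{3}$, so part 3 of Lemma \ref{lem:cell} gives
\begin{align*}
\sup_{t}x_{i,t}\leq h^{-3}\left\{L\max\Big(1,\sup_{j<i,\,t\geq0}x_{j,t}\Big)+\bar e\right\}.
\end{align*}
By induction on $i$, $\bar x\leq(2Lh^{-3})^{N}(1+\bar e)\leq h^{-3N-1}(1+\bar e)/2$. Using \eqref{crude} for the term $j=N+1$, we also have
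\begin{align*}
\bar e\leq NL\delta^{2}\bar x/h+6M\delta^{3}/h\leq h^{2}(1+\bar e)+h^{2}.
\end{align*}
Hence
\begin{align}\label{uniform}
\bar e\leq h,\qquad\bar x\leq h^{-3N-1}.
\end{align}

\medskip
\emph{Step 4: tracking the circuit.} We claim that, for $i\leq N$ and $0\leq t\leq T$,
\begin{align}\label{track}
|x_{i,t}-x_{i}(th)|\leq A^{i}\left\{h^{1/2}+\mathds{1}(t<it_{0})\right\},
\end{align}
and that the indicator can be omitted when $i$ is an integrator.

An induction on $i$, using $L\geq9$, shows that the absolute value and the Lipschitz constant of $I_{i}$ on $[0,9]$ are at most $L^{2i-1}$, and that those of $x_{i}$ are at most $L^{2i}$. Assume \eqref{track} for all units before $i$, and put $\Lambda=LA^{i-1}\geq L^{2i-1}$. By \eqref{uniform},
\begin{align}\label{input}
|I_{i,t}+e_{i,t}-I_{i}(th)|\leq2\Lambda\left\{h^{1/2}+\mathds{1}\big(t<(i-1)t_{0}\big)\right\}.
\end{align}
In particular, $|I_{i,t}+e_{i,t}|\leq5\Lambda$ for $t\leq T$.

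Suppose that $i$ is a gate. Part 3 of Lemma \ref{lem:cell} gives $0\leq x_{i,t}\leq5\Lambda\leq A^{i}$. Since also $0\leq x_{i}(th)\leq A^{i}$, \eqref{track} holds for $t<it_{0}$. For later times, apply Lemma \ref{lem:gate} with
\begin{align*}
\phi_{t}=a_{i}gI_{i}(th),\qquad t'=(i-1)t_{0},\qquad E=2a_{i}\Lambda h^{1/2},\qquad F=5a_{i}g\Lambda.
\end{align*}
For $t\geq it_{0}$, both $F^{2}$ and $\kappa^{t-t'}\leq\delta^{N+1}$ are at most $E$. Therefore
\begin{align}\label{margin}
\left|\frac{v_{i,t}+f_{i,t}}{a_{i}}-g\left\{I_{i}(th)+\beta I_{i}(th)_{+}\right\}\right|\leq C\Lambda h^{1/2}.
\end{align}
The positive parts of the two terms on the left are $x_{i,t}$ and $x_{i}(th)$. Hence these also differ by at most $C\Lambda h^{1/2}$.

Suppose that $i$ is an integrator. The hypotheses of Lemma \ref{lem:int} hold with $\mu=h^{3}$ and $F=5a_{i}Kh\Lambda$, because $\delta^{N+1}\leq F\leq h^{8}$. Since $\omega g_{i}=h$, the lemma gives
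\begin{align*}
\left|x_{i,t}-\max_{0\leq t'\leq t}h\sum_{\ell=t'}^{t-1}(I_{i,\ell}+e_{i,\ell})\right|\leq5(t_{0}+3)Kh\Lambda.
\end{align*}
By \eqref{input}, each expression under the maximum differs from $\int_{t'h}^{th}I_{i}$ by at most $2\Lambda(9h^{1/2}+Nt_{0}h)+9\Lambda h$. Restricting the lower limit in the definition of $x_{i}(th)$ to multiples of $h$ costs at most $\Lambda h$. By \eqref{small}, the total error is again at most $C\Lambda h^{1/2}$.

The constants $C$ in these two bounds do not depend on $C_{0}$ or $C_{1}$. Taking $C_{0}$ larger than both proves the claim.

Statement 1 now follows from \eqref{margin}, which applies because $1/h\geq Nt_{0}$. Indeed, the second term on its left side is at least 1 if $I_{i}(th)\geq1$ and at most $-g$ if $I_{i}(th)\leq-1$, while its right side is at most $h^{1/4}<g$. From \eqref{track} and \eqref{small} we also obtain
\begin{align}\label{output}
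|I_{N+1,t}-I_{N+1}(th)|\leq1/2,\qquad Nt_{0}\leq t\leq T.
\end{align}

\medskip
\emph{Step 5: proof of statement 2.} In this step and the next, $a,u_{t},v_{t},f_{t}$ refer to cell $N+1$, for which $\kappa>1$. We treat three ranges of $t$.

For $t\leq Nt_{0}$, \eqref{uniform} gives $f_{t}\leq aLh^{-3N-1}\leq\eta2^{-Nt_{0}}$. If $v_{t}<0$ and $u_{t}=0$, then $v_{t+1}\leq\kappa(1-\omega)v_{t}\leq v_{t}/2$. Since $v_{0}\leq-2\eta$, induction gives $v_{t}\leq-2\eta2^{-t}$ and $u_{t}=0$ in this range.

For $Nt_{0}\leq t\leq T$, \eqref{output} gives $f_{t}<0$.

For $t>T$, we show that unit $N$ keeps the force negative. By \eqref{track}, $v_{1,T}=u_{1,T}-f_{1,T}\geq8.75a_{1}$. At all times $\omega f_{1,t}\geq a_{1}h/2$. For the function $\psi$ of cell 1, \eqref{taylor} gives
\begin{align*}
\psi(8.75a_{1}+a_{1}h/2)\geq8.75a_{1}+a_{1}h/2-27h^{3}a_{1}-81a_{1}^{2}\geq8.75a_{1}.
\end{align*}
By induction, $v_{1,t}\geq8.75a_{1}$, and hence $x_{1,t}\geq8.75$, for all $t\geq T$. Part 1 of Lemma \ref{lem:cell} then gives
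\begin{align*}
u_{N,t}\geq a_{N}g(0.75-h)-\alpha^{t}\geq a_{N}g/2.
\end{align*}
Therefore $f_{t}\leq a(Lh^{-3N-1}-Mg/2)<0$.

Part 2 of Lemma \ref{lem:cell}, applied from time $Nt_{0}$, now shows that $u_{t}=0$ for every $t$.

\medskip
\emph{Step 6: proof of statement 3.} For $t\leq7/h$, \eqref{track} gives $x_{1,t}\leq7.5$. Thus $f_{N,t}<0$ and, by Lemma \ref{lem:cell}, $x_{N,t}=0$. By \eqref{output}, $f_{t}\geq a/2$ for $6/h\leq t\leq7/h$. For cell $N+1$ we have $\psi'\geq(1-\eta+\eta^{2})^{-3/2}\geq1+\eta$ on $[0,\eta]$, so that
\begin{align*}
\psi(y)\geq(1+\eta)\min(y,\eta),\qquad y\geq0.
\end{align*}
At $t=6/h$, Lemma \ref{lem:cell} and \eqref{decay} give $v_{t}+\omega f_{t}\geq\omega a/4$, and hence $v_{t+1}\geq\omega a/4$. From then until time $7/h$, we have $v_{t+1}\geq(1+\eta)\min(v_{t},\eta)$. Since $\log(1/a)\leq h^{-1/4}$, it follows that $v_{7/h}\geq\eta$.

By \eqref{crude}, $|f_{t}|\leq\eta^{2}/2$ at all times. Thus $v_{t}\geq\eta$ implies both $v_{t+1}\geq(1+\eta)(\eta-\eta^{2}/2)\geq\eta$ and $u_{t}\geq\eta/2$. For all $t\geq7/h$ we conclude that
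\begin{align*}
\hat\theta_{(t),p-1,p}^{(1)}\geq\frac{\gamma\eta}{2}\geq\frac{\eta^{2}}{80}p^{-1/2},
\end{align*}
which is statement 3.
\end{proof}

\bigskip
To pass from coefficients to edges, note that $x_{2}\equiv1$. For any $i\geq3$ other than $N$, we may therefore assign any integer value to $c_{i}$ and adjust $W_{i2}$ so that $I_{i}$ is unchanged. We say that $i$ is \emph{marked} if we take $c_{i}=1$ under the AND rule, or $c_{i}=-1$ under the OR rule. By statement 4 of Proposition \ref{prop:sim}, a marked index satisfies
\begin{align}\label{edge}
(i,p)\in\hat{\mathcal{E}}_{(t)}^{(1)}\quad\Leftrightarrow\quad\hat\theta_{(t),ip}^{(1)}\ne0,\qquad t\geq1/h,
\end{align}
and the implication from left to right holds for all $t$.

\proofof{Theorem \ref{thm:exp}}
\begin{proof}
Let $m=p-5$, $N=m+3$ and $\mathcal{A}=\{3,\ldots,m+2\}$. For $i=1,\ldots,m$, let unit $i+2$ be a marked gate with input $Y_{i}$, where
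\begin{align*}
Y_{1}=2^{m}(x_{1}-2),\qquad Y_{i+1}=|Y_{i}|-2^{m-i}=2x_{i+2}-Y_{i}-2^{m-i}.
\end{align*}
Each $Y_{i}$ is an affine function of earlier signals with integer coefficients. Let the output be the constant $-1$. We may take $L=2^{m+5}$.

Let $\mathcal{D}_{i}$ be the set of odd integers of absolute value less than $2^{m-i+1}$. For $i<m$, the map $Y\mapsto(\sgn Y,|Y|-2^{m-i})$ is a bijection from $\mathcal{D}_{i}$ to $\{-1,1\}\times\mathcal{D}_{i+1}$, and $\mathcal{D}_{m}=\{-1,1\}$. Hence, as $Y_{1}$ ranges over $\mathcal{D}_{1}$, the vector $(Y_{1},\ldots,Y_{m})$ takes all $2^{m}$ sign patterns, with $|Y_{i}|\geq1$ for every $i$. The corresponding times $s=2+2^{-m}Y_{1}$ lie in $[1,3]$ and are multiples of $h$. The theorem follows from statement 1 of Proposition \ref{prop:sim} and \eqref{edge}.
\end{proof}

\proofof{Theorem \ref{thm:hard}}
\begin{proof}
It is PSPACE-complete to decide the truth of a sentence
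\begin{align*}
\exists b_{1}\,\forall b_{2}\cdots\exists b_{m-1}\,\forall b_{m}\ \Phi(b_{1},\ldots,b_{m}),
\end{align*}
where $m$ is even and $\Phi$ is a Boolean formula in conjunctive normal form \citep{stockmeyer}. For binary words $\sigma$, define $V(\sigma)=\Phi(\sigma)$ if $\sigma$ has length $m$, and
\begin{align*}
V(\sigma)=\max\{1-V(\sigma0),\,1-V(\sigma1)\}
\end{align*}
if it is shorter. Two applications of this recursion give a maximum of minima. So the sentence is true exactly when $V$ equals 1 at the empty word. We build a circuit that evaluates $V$ by depth-first search.

Define the piecewise linear functions
\begin{align*}
Z(z)&=6\{(z-1)_{+}-(z-2)_{+}-(z-3)_{+}+2(z-4)_{+}-(z-5)_{+}\},\\
H(z)&=(z-3)_{+}-(z-4)_{+},\\
U(z)&=\sum_{\ell\in\{5,11\}}\{(2z-\ell+1)_{+}-2(2z-\ell)_{+}+(2z-\ell-1)_{+}\}.
\end{align*}
The function $Z$ rises linearly from 0 to 6 on $[1,2]$ and on $[4,5]$, and equals 6 on $[2,3]$ and on $[5,\infty)$. The function $H$ equals 0 for $z\leq3$ and 1 for $z\geq4$. The graph of $U$ consists of two triangles of height 1 and area $1/2$, over $[2,3]$ and $[5,6]$, and $U$ vanishes elsewhere.

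Put $z_{1}=x_{1}$, $z_{i+1}=Z(z_{i})$ and $b_{i}=H(z_{i})$. A bounded number of gates for each $i$ makes $z_{i+1}$, $b_{i}$, $U(z_{i})$ and $(1-z_{i})_{+}$ available as integer combinations of signals. For each clause of $\Phi$, add a gate whose input is 1 minus the sum of its literals, a literal being $b_{i}$ or $1-b_{i}$. Let $r_{m+1}$ be the signal of a gate whose input is 1 minus the sum of the clause signals. Whenever all $b_{i}$ are in $\{0,1\}$, we have $r_{m+1}=\Phi(b_{1},\ldots,b_{m})$.

For $i=m,\ldots,1$, add a gate with signal $(U(z_{i})-r_{i+1})_{+}$, followed by an integrator with signal $r_{i}$ and input
\begin{align}\label{register}
6^{i-1}\left\{2\big(U(z_{i})-r_{i+1}\big)_{+}-6^{m+2}(1-z_{i})_{+}\right\}.
\end{align}
This input is at most $2\cdot6^{i-1}$, so $0\leq r_{i}\leq3\cdot6^{m}$ on $[0,9]$. Finally, add the required unit $N$, let the output be $2r_{1}-1$, and mark $N+1$. Both $N$ and $\log L$ are polynomial in the length of the sentence.

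Let $\sigma$ be a word of length $i-1$, with $i\leq m$. A \emph{sweep} for $\sigma$ is a time interval on which $(b_{1},\ldots,b_{i-1})=\sigma$ and $z_{i}$ rises from 0 to 6 at the constant speed $6^{i-1}$. The interval $[0,6]$ is a sweep for the empty word. If $i<m$, the parts of a sweep on which $z_{i}\in[1,2]$ and $z_{i}\in[4,5]$ are sweeps for $\sigma0$ and $\sigma1$, respectively. We claim that at the end of a sweep for $\sigma$,
\begin{align}\label{sweep}
r_{i}=\{1-V(\sigma0)\}+\{1-V(\sigma1)\}.
\end{align}
In particular, $r_{i}=0$ if $V(\sigma)=0$, and $r_{i}\geq1$ if $V(\sigma)=1$.

We prove \eqref{sweep} by downward induction on $i$, applying \eqref{integrate} on each part of the sweep.
\begin{enumerate}
\item While $z_{i}\in[0,1]$, the input \eqref{register} is nonpositive and has integral $-6^{m+2}/2$. This resets $r_{i}$ to 0.
\item While $z_{i}\in[1,2]$ or $z_{i}\in[3,5]$, the input is zero, because $U(z_{i})=0$ and $r_{i+1}\geq0$.
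\item While $z_{i}\in[2,3]$, we have $r_{i+1}=0$ if $V(\sigma0)=0$, and $r_{i+1}\geq1$ otherwise. For $i=m$ this holds because $r_{m+1}=\Phi(\sigma0)$. For $i<m$, we have $z_{i+1}=6$, so $r_{i+1}$ has input zero and retains its value from the end of the sweep for $\sigma0$. The induction hypothesis then applies. In both cases $r_{i}$ increases by exactly $1-V(\sigma0)$.
\item While $z_{i}\in[5,6]$, the same argument shows that $r_{i}$ increases by $1-V(\sigma1)$.
\end{enumerate}
This proves \eqref{sweep}.

The signal $r_{1}$ is zero on $[0,1]$, nondecreasing on $[1,6]$ and constant on $[6,9]$. If the sentence is false, the output therefore equals $-1$ on $[0,9]$. If it is true, the output is at least 1 on $[6,7]$. By statements 2 and 3 of Proposition \ref{prop:sim}, together with \eqref{edge}, the instance is of the first kind in the former case and of the second kind in the latter.
\end{proof}

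\proofof{Theorem \ref{thm:gauss}}
\begin{proof}
Take the instance in the proof of Theorem \ref{thm:exp}, and let $\mathbf{\Sigma}^{(k)}=\mathbf{R}^{(k)}$. A weighted lasso solution with a positive definite Gram matrix is continuous in the correlations and in the finite penalty levels. Under a small perturbation, a nonzero coefficient therefore stays nonzero, and a zero coefficient with a strict KKT inequality stays zero.

By Step 2 in the proof of Proposition \ref{prop:sim}, the coefficients that do not involve vertex $p$ vanish at step 0 with strict inequalities. Their later penalty levels thus remain infinite under small perturbations. Every other $S_{(t),lj}$ is positive. By induction on $t$, the iterates with $t\leq3/h$ are continuous at the constructed correlation matrices.

Now consider the $2^{p-5}$ steps used in the proof of Theorem \ref{thm:exp}, and let $i\in\mathcal{A}$. Whenever $\hat\theta_{(t),ip}^{(1)}$ or $\hat\theta_{(t),pi}^{(1)}$ vanishes at one of these steps, its cell has $v_{t}+f_{t}<0$. This follows from \eqref{margin} for the first coefficient, and from part 2 of Lemma \ref{lem:cell} with a negative constant force for the second. The corresponding KKT inequality is therefore strict. Hence the edges between $p$ and $\mathcal{A}$ at these steps are unchanged on a neighborhood of $(\mathbf{\Sigma}^{(1)},\ldots,\mathbf{\Sigma}^{(K)})$. By the law of large numbers, the sample correlation matrices lie in this neighborhood with probability tending to 1.
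\end{proof}

\end{document}
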